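# Nonlinear Reconstruction Is Not Enough: The Complexity of Operator Learning for Burgers Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear reconstruction is known to make operator learning efficient for certain finite-parameter families of discontinuous solutions. We study Gaussian random inputs, for the inviscid Burgers' equation and its analogues with convex flux. For every dimension $d$ and every finite smoothness $H>-1$ of the initial velocity, we determine up to logarithmic factors the smallest DeepONet, shift-DeepONet and Fourier neural operator (FNO) with error $\epsilon$. Nonlinear reconstruction alone improves the exponent exactly when $H>1$. For $0\le H\le 1$, any model that reads its input through fixed linear sensors needs about $\epsilon^{-d}$ of them, whatever its decoder. An FNO needs only about $\epsilon^{-dH}$ parameters, and for $H\le 0$, which includes one-dimensional white noise, polylogarithmically many. In logarithmic precision, the FNO size matches the number of bits needed to describe the solution.

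## 1 Introduction

Compressible flows often contain shocks together with fluctuations on all scales. The standard model for this combination is *Burgers turbulence*: the inviscid Burgers' equation with a Gaussian random initial velocity [13]. Gaussian fields are also the usual inputs for operator learning architectures such as DeepONet [3], PCA-Net [4] and FNO [5].

Lanthaler, Molinaro, Hadorn and Mishra [1] showed that shocks defeat models with a linear reconstruction step. They also showed that FNO and their shift-DeepONet overcome this obstacle. Their theorems concern a three-parameter family of box waves and the translates of one sine wave. For Burgers' equation they obtain the same bound for both nonlinear models, and they ask whether these models can handle three-dimensional problems with shocks and small-scale turbulence.

We answer the approximation part of this question for Burgers turbulence in every dimension, with matching upper and lower bounds.

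- We prove a sharp lower bound for all models with a **linear encoder**, with arbitrary sensors and an arbitrary decoder. For rough inputs, nonlinear reconstruction by itself gains at most logarithmic factors over DeepONet.
- We prove that FNO breaks this bound, because its layers can **choose adaptively which parts of the input to read**. The gain is algebraic for $0<H<1$ and exponential for $H\le 0$.
- We prove that the FNO bounds are optimal at every arithmetic precision from logarithmic to exact.

## 2 Methods

**Setting.** On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, consider
$$\partial_t u+\nabla\big(f(u)\big)=0,\qquad u(\cdot,0)=\bar u=\nabla\varphi .$$
The flux $f:\mathbb R^d\to\mathbb R$ is real analytic, with $cI\le D^2f\le CI$. For $d=1$ this is a convex scalar conservation law. For $f(u)=|u|^2/2$ it is the $d$-dimensional Burgers' equation.

Fix $T>0$ and put $L(z)=Tf^*(z/T)$, where $f^*$ is the Legendre transform. For continuous periodic $\varphi$, the vanishing viscosity solution at time $T$ is given by the Hopf–Lax formula:
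$$F_x(y)=\varphi(y)+L(x-y),\qquad V(x)=\min_{y\in\mathbb R^d}F_x(y),\qquad \mathcal G(\varphi)=u=\nabla V .$$

Fix $H>-1$. The input is a centered stationary Gaussian field with
$$\mathbb E|\hat\varphi(k)|^2\asymp(1+|k|)^{-d-2\alpha},\qquad \alpha=1+H .$$
Thus $\bar u$ has smoothness $H$, and all Matérn potentials are included. As in [1], the error of a model $\mathcal N$ is
$$\mathscr E(\mathcal N)=\mathbb E\,\|\mathcal N(\varphi)-\mathcal G(\varphi)\|_{L^1(\mathbb T^d)} .$$

**DeepONet and shift-DeepONet.** A *linear encoder* $\mathcal S$ with $m$ sensors is a continuous linear map $C^\gamma(\mathbb T^d)\to\mathbb R^m$, for some $0\le\gamma<\alpha$. Point values, local averages and Fourier coefficients are examples. A DeepONet and a shift-DeepONet have the respective forms
$$\sum_{k=1}^p \mathrm{br}_k(\mathcal S\varphi)\,\mathrm{tr}_k(x),\qquad 
\sum_{k=1}^p \mathrm{br}_k(\mathcal S\varphi)\,\mathrm{tr}_k\big(\mathsf A_k(\mathcal S\varphi)x+\gamma_k(\mathcal S\varphi)\big).$$
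The branch, trunk, scale and shift nets are ReLU networks, and we allow any linear encoder. Following [1, Thm. 3.1], DeepONet outputs must lie in a fixed cube $[-C_0,C_0]^d$. We choose it large enough to contain all values of all solutions.

**Fourier neural operators.** An FNO lifts $(a(x),x)$ affinely to $\mathbb R^{d_v}$, for $x\in[0,1)^d$. It then applies layers
$$v(x)\mapsto\mathrm{ReLU}\Big(Wv(x)+\sum_{|k|_\infty\le k_{\max}}\big(P(k)\hat v_N(k)+\mathsf b(k)\big)e^{2\pi i k\cdot x}\Big)$$
and a linear projection. Here $\hat v_N$ is the discrete Fourier transform on the grid $N^{-1}\mathbb Z^d$.

For $H>0$ the input is the velocity, $a=\bar u$. For $H\le0$ the velocity is a distribution, and the input is its usual discretization $a_i(x)=N(\varphi(x+e_i/N)-\varphi(x))$.

**Size and precision.** The *size* of a model is its number of nonzero parameters. An FNO has *precision $b$* if the real and imaginary parts of each $\hat v_N(k)$ are rounded to the nearest element of $2^{-b}\mathbb Z\cap[-2^b,2^b]$ before use. Exact arithmetic, as in [1], is the case $b=\infty$. We write $n_{\rm DON}(\epsilon)$, $n_{\rm sDON}(\epsilon)$ and $n_{{\rm FNO},b}(\epsilon)$ for the least sizes that achieve error $\epsilon$.

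Constants $c,C>0$ depend only on $d,f,T,C_0$ and the input law. The notation $X\lessapprox Y$ means $X\le\log(1/\epsilon)^CY$ for all small $\epsilon$, and $X\approx Y$ means that both inequalities hold.

## 3 Theoretical Results

**Context.** With $H_+=\max(H,0)$, define
$$\theta=\min(H_+,1),\qquad \beta=\alpha-\theta,\qquad M_\epsilon=\epsilon^{-d\theta/\beta}.$$

The following heuristic explains these exponents. On a cube of side $r$, the potential has a fluctuation of size $r^\alpha$. If shocks do not absorb the cube, the flow stretches it to side $r^\theta$, and the fluctuation changes the velocity by $r^\beta$. Only about $r^{-d\theta}$ of the $r^{-d}$ cubes survive, and their positions depend on the input. Fixed sensors must resolve every cube, whereas an adaptive encoder needs only the survivors.

**Theorem 3.1.** *For all $d\ge1$ and $H>-1$,*
$$n_{\rm DON}(\epsilon)\approx\epsilon^{-d/\min(\beta,1)},\qquad n_{\rm sDON}(\epsilon)\approx\epsilon^{-d/\beta},\qquad n_{{\rm FNO},b}(\epsilon)\approx \frac{M_\epsilon}{b}+\sqrt{M_\epsilon}.$$
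*The last relation is uniform in $C\log(1/\epsilon)\le b\le\infty$. The exponents of $1/\epsilon$ are therefore as follows, where $0$ means polylogarithmic size.*

| | $-1<H\le0$ | $0\le H\le1$ | $H\ge1$ |
|---|---|---|---|
| DeepONet | $d/(1+H)$ | $d$ | $d$ |
| shift-DeepONet | $d/(1+H)$ | $d$ | $d/H$ |
| FNO, logarithmic precision | $0$ | $dH$ | $d/H$ |
| FNO, exact arithmetic | $0$ | $dH/2$ | $d/(2H)$ |

The size of a model bounds the number of sensors and trunk functions that it uses. Theorem 3.1 is therefore a consequence of the next five results, which are proved in the Supplementary Material (**SM**).

**Linear encoders fail for rough inputs.** The first bound places no restriction on the decoder.

**Theorem 3.2.** *Let $\mathcal S$ be a linear encoder with $m\ge1$ sensors. For any measurable $\Phi$, the model $\mathcal N(\varphi)(x)=\Phi(x,\mathcal S\varphi)$ satisfies*
$$\mathscr E(\mathcal N)\ge c\,m^{-\beta/d}\log(2+m)^{-C}.$$

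The proof, in **SM** B.2, adds to the potential a small bump that the sensors cannot see. Placed at the foot of a surviving characteristic, the bump changes the solution.

**Linear reconstruction fails for smooth inputs.** For $H>1$, the bottleneck of DeepONet is its decoder.

**Theorem 3.3.** *Let $H>1$. If the outputs of $\mathcal N$ take values in $[-C_0,C_0]^d$ and lie in a fixed $p$-dimensional space, then $\mathscr E(\mathcal N)\ge cp^{-1/d}$.*

The proof, in **SM** B.3, combines the covariance bound of [2] with the curvature of the shock surfaces.

**FNO approximates $\mathcal G$ efficiently.**

**Theorem 3.4.** *For small $\epsilon$ and $C\log(1/\epsilon)\le b\le\infty$, there is an FNO of precision $b$ with error at most $\epsilon$ and*
$$k_{\max}=0,\qquad d_v\lessapprox1,\qquad \mathrm{depth}\lessapprox M_\epsilon/b+\sqrt{M_\epsilon},\qquad N\le\epsilon^{-C}.$$
*Its size obeys the same bound as its depth, even if zero weights are counted.*

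In the construction (**SM** B.4–B.5), every output point searches from coarse to fine scales for its Hopf–Lax minimizer. The main estimate, Lemma B.1, shows that all these searches together inspect only about $M_\epsilon$ values of the potential. Spatial averages retrieve these values and share them among the output points.

**The FNO bounds are optimal.**

**Theorem 3.5.** *Let $H>0$ and $\mathscr E(\mathcal N)\le\epsilon$.*

1. *If $\mathcal N(\varphi)(x)=\Phi(x,\bar u(x),\mathsf c(\varphi))$, where $\Phi$ and $\mathsf c$ are measurable and $\mathsf c$ takes at most $2^B$ values, then $B\gtrapprox M_\epsilon$.*
2. *If $\mathcal N$ is an FNO of size $n$ and precision $1\le b\le\infty$, then $n\min(b,n)\gtrapprox M_\epsilon$.*

The first part covers every encoder, linear or not. The proof is in **SM** B.6.

**The bounds for DeepONet and shift-DeepONet are attained.**

**Proposition 3.6.** *We have $n_{\rm DON}(\epsilon)\lessapprox\epsilon^{-d}+\epsilon^{-d/\beta}$ and $n_{\rm sDON}(\epsilon)\lessapprox\epsilon^{-d/\beta}$.*

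The constructions are in **SM** B.7.

**Comparison.** The two kinds of nonlinearity help in complementary regimes. Shift-DeepONet has a better exponent than DeepONet exactly when $H>1$. In logarithmic precision, FNO has a better exponent than shift-DeepONet exactly when $H<1$. Below $H=1$, rougher inputs never increase the FNO exponent, and never decrease that of a linear encoder.

Three standard input laws give the following sizes, up to logarithms.

| Initial velocity | DeepONet | shift-DeepONet | FNO, logarithmic precision |
|---|---|---|---|
| White noise, $d=1$, $H=-\frac12$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | polylogarithmic |
| Kolmogorov spectrum, $d=3$, $H=\frac13$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-1}$ |
| Input law of [5], $d=1$, $H=\frac32$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ |

## 4 Discussion

**Related Work.** The closest results are [1] and the DeepONet estimates for conservation laws in [2]. The lower bound on point sensors for box waves in [1] applies to any decoder. It disappears with general sensors, since the Fourier modes $0$ and $1$ determine a box wave. Theorem 3.2 holds for all linear sensors, and so also covers PCA-Net and nonlinear decoders such as NOMAD [6].

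Lanthaler and Stuart [7] prove lower bounds over large classes of operators, and upper bounds for Hamilton–Jacobi equations before characteristics cross. Recent work includes neural operators for convex monotone semigroups [8] and network approximation of individual shock solutions [9]; see [10] for a survey. To our knowledge, matching bounds for the three architectures under Gaussian inputs with shocks were not known.

Several ingredients have precedents.

- Averaging suffices for universality of neural operators [11].
- Digit extraction, the counting of activation patterns, and the resulting square root in exact arithmetic come from the theory of ReLU networks [12].
- For $d=1$ and fractional Brownian velocity, the surviving initial positions have dimension $H$. This is due to Sinai [14] for $H=1/2$ and to Molchan [15] in general, whose argument also uses Cameron–Martin shifts. The scaling picture in several dimensions was proposed in [16].
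- Adaptive queries outperform fixed ones for minimizing a Brownian path [17, 18], and our pointwise search is a branch-and-bound method in the spirit of [18]. Here we must control a continuum of minimization problems at once, and prove lower bounds against arbitrary linear measurements.

**Conclusions.** Burgers turbulence discards most of a rough input, and an efficient model has to find out which part remains. FNO can do this at essentially optimal size. Improving the decoder alone cannot achieve it.

These are approximation results, and they do not show that training finds the networks we construct. Size is also not evaluation cost, since the FNO acts on a grid that is polynomially large in $1/\epsilon$. For $H>0$, the further gain in exact arithmetic uses polynomially many digits, so the logarithmic precision row is the one relevant to computation. Whether a similar separation holds for the compressible Euler equations remains open.

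## References

1. S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. ICLR 2023; arXiv:2210.01074.
2. S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6 (2022).
3. L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3 (2021).
4. K. Bhattacharya, B. Hosseini, N. Kovachki, A. Stuart. Model reduction and neural networks for parametric PDEs. *SMAI J. Comput. Math.* 7 (2021).
5. Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR 2021.
6. J. Seidman, G. Kissas, P. Perdikaris, G. Pappas. NOMAD: nonlinear manifold decoders for operator learning. NeurIPS 2022.
7. S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
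8. J. Blessing, P. Schmocker, A. Sgarabottolo. Neural operators approximate strongly continuous convex monotone semigroups. arXiv:2609.02727.
9. J. Cao, B. Li, H. Li. A neural network method for scalar conservation laws with convergence rates for shock waves. arXiv:2604.27458.
10. C. Schwab, J. Westermann, J. Zech. Operator surrogates. arXiv:2610.18210.
11. S. Lanthaler, Z. Li, A. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.
12. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20 (2019). D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT 2018.
13. U. Frisch, J. Bec. Burgulence. arXiv:nlin/0012033.
14. Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* 148 (1992).
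15. G. Molchan. The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. arXiv:1611.02521.
16. M. Vergassola, B. Dubrulle, U. Frisch, A. Noullez. Burgers' equation, Devil's staircases and the mass distribution for large-scale structures. *Astron. Astrophys.* 289 (1994).
17. K. Ritter. Approximation and optimization on the Wiener space. *J. Complexity* 6 (1990). J. Calvin, M. Hefter, A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39 (2017).
18. J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. NeurIPS 2018.
19. P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.
20. V. Bogachev. *Gaussian Measures.* AMS, 1998.
21. G. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33 (1975).
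22. J. Carter, M. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18 (1979).
23. K. Batcher. Sorting networks and their applications. AFIPS 1968.

---

# Supplementary Material

## A Preliminaries

An *$r$-cube* is a closed cube of the grid $r\mathbb Z^d$. Distances on the torus are measured in the maximum norm. Functions with small support are identified with their periodizations.

### A.1 The Hopf–Lax formula

The function $L$ is analytic, $cI\le D^2L\le CI$, and $(\nabla L)^{-1}=T\,Df$. A minimizer $y$ of $F_x$ satisfies $L(x-y)\le L(x-y-j)$ for all $j\in\mathbb Z^d$. Hence $|x-y|\le C$, whatever the periodic potential.

Fix a cube $W_0$ with integer vertices that contains all possible minimizers for $x\in[-2,2]^d$, and put
$$A(x,\eta)=\{y\in W_0:F_x(y)\le V(x)+\eta\}.$$
The function $V$ is Lipschitz and semiconcave, with constants independent of $\varphi$ [19]. Consequently
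$$\|u\|_\infty\le C,\qquad \|u(\cdot+z)-u\|_{L^1}\le C|z|. \tag{A.1}$$
Where $V$ is differentiable, the minimizer $Y(x)$ is unique, and
$$u(x)=\nabla L(x-Y(x)),\qquad Y(x)=x-T\,Df(u(x)). \tag{A.2}$$
By stationarity, (A.2) holds almost surely at each fixed $x$.

### A.2 Gaussian estimates

The Cameron–Martin space $\mathcal H$ is the Sobolev space of order $\alpha+d/2$, with an equivalent norm. We use four facts; the first three are standard [20].

**(G1)** If $\|g\|_{\mathcal H}\le1$, then for Borel sets $E$ and $t>0$,
$$\mathbb P(\varphi\in E)\le e^{t+1/2}\,\mathbb P(\varphi\in E+g)+e^{-t^2/2}.$$
This follows from the Cameron–Martin formula and the Gaussian tail bound.

**(G2)** If $g_1,\dots,g_K\in\mathcal H$ are linearly independent with Gram matrix $G$, then $\varphi=\varphi^\perp+\sum\tau_ig_i$, where $\tau\sim N(0,G^{-1})$ is independent of $\varphi^\perp$.

**(G3)** Nonempty open subsets of $C^0$ have positive probability. For $H>1$ the same holds in $C^2$.

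**(G4)** If $\chi\in C_c^\infty$ and the points $z_i\in\mathbb T^d$ are $r$-separated, then
$$\Big\|\sum_i t_i\,r^\alpha\chi\big((\cdot-z_i)/r\big)\Big\|_{\mathcal H}\le C_\chi|t|_2 .$$
Indeed, bounded overlap bounds the Sobolev norm of integer order $j$ by $Cr^{\alpha+d/2-j}|t|_2$, and we interpolate.

Fix a smooth $0\le\chi_0\le1$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. The *bump at $z$* is $\psi_z=r^\alpha\chi_0((\cdot-z)/r)$.

Fix an integer power of two $q\ge2\alpha$. For dyadic $\rho$, let $I_\rho$ denote continuous piecewise polynomial interpolation on the $\rho$-cubes, of degree $q$ in each variable, with nodes $(\rho/q)\mathbb Z^d$.

**Lemma A.1.** *Let $\ell\ge2$ and $\ell_\rho=\ell+\log(1/\rho)$. With probability at least $1-e^{-\ell^2}$, we have $\|\varphi\|_\infty\le C\ell$ and $\|\varphi-I_\rho\varphi\|_\infty\le C\ell_\rho\rho^\alpha$ for all dyadic $\rho\le1$. If $H>0$, then on the same event*
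$$\|\nabla(\varphi-I_\rho\varphi)\|_\infty\le C\ell_\rho\rho^H,\qquad \sup_{|y-y'|\le\rho}|\nabla\varphi(y)-\nabla\varphi(y')|\le C\ell_\rho^2\rho^\theta .$$

*Proof.* Split the Fourier series into dyadic blocks $\varphi^{(j)}$, $j\ge0$. Each has pointwise variance at most $C2^{-2j\alpha}$. By Bernstein's inequality, its maximum is controlled by its values at $C2^{jd}$ points. A union bound gives $\|\varphi^{(j)}\|_\infty\le C(\ell+j)2^{-j\alpha}$ for all $j$, with the stated probability.

The contributions of block $j$ to the last three quantities are at most $C\|\varphi^{(j)}\|_\infty$ times
$$\min(1,2^j\rho)^{q+1},\qquad 2^j\min(1,2^j\rho)^q,\qquad 2^j\min(1,2^j\rho),$$
respectively. Now sum over $j$. ∎

**Lemma A.2.** *Let $r$ be small and $\ell\ge\log(1/r)$. Put $h=\ell^3r^\theta$ if $H>0$, and $h=1/4$ if $H\le0$. Consider the following property: whenever $x,x'$ are at distance at least $h$ on the torus, the minimizers of $F_x$ and $F_{x'}$ are at distance more than $10r$. It has probability at least $1-e^{-\ell^2}$ if $H>0$, and at least $c$ if $H\le0$.*

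*Proof.* If $H>0$, a minimizer satisfies $x=y+T\,Df(\nabla\varphi(y))$. On the event of Lemma A.1, minimizers within distance $10r$ therefore belong to points within distance $C\ell^2r^\theta<h$.

If $H\le0$, let $z_*$ minimize $L$. When $\|\varphi\|_\infty$ is sufficiently small, every minimizer satisfies $|x-y-z_*|\le1/20$, and the property follows. This event has positive probability by (G3). ∎

### A.3 ReLU building blocks

ReLU units compute Boolean gates exactly on bits. An algorithm with $\ell^C$ steps and $\ell^C$ stored bits is therefore a network of width and depth $\ell^{C'}$.

For $t\in[0,1)$, the function $\min\big(1,\mathrm{ReLU}((t-\frac12)/\omega+1)\big)$ equals the first binary digit of $t$ unless $t\in(\frac12-\omega,\frac12)$. Replacing $t$ by $2t$ minus this digit and iterating produces $s$ digits successively, with constant width and depth $O(s)$. The result is exact unless $t$ lies strictly to the left of a multiple of $2^{-s}$ and within $\omega$ of it.

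We apply this to coordinates and to polynomially many Gaussian inputs, whose variances are at least a power of $\epsilon$. Taking $\omega=\epsilon^C$ makes the probability of a failure, and the measure of the exceptional points $x$, smaller than $\epsilon^2$. We clip all outputs to $[-C_0,C_0]^d$, so these failures contribute $O(\epsilon^2)$ to the error.

## B Mathematical Details

### B.1 There are few candidates for the minimizer

The following estimate is used for both upper and lower bounds.

**Lemma B.1.** *Let $0<r\le1$, $\lambda\ge1$ and $\ell\ge\max(2,\log(1/r))$. Let $X$ be a ball of radius $r^{H_+}$ centered in $[0,1]^d$. With probability at least $1-e^{-\ell^2}$, the set*
$$\bigcup_{x\in X}A(x,\lambda r^\alpha)$$
*meets at most $\lambda^{d/\alpha}\ell^C$ of the $r$-cubes.*

*Proof.* It suffices to treat $\lambda=1$. The general case follows by applying this one at the scale $\lambda^{1/\alpha}r$, and it is trivial if that scale exceeds $1$. Put
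$$\eta=r^\alpha,\qquad k=\lceil C_1\ell^2\rceil,\qquad R=\Lambda r,\qquad \vartheta=\frac{r^{H_+}}{2\sqrt d\,\Lambda},$$
where $C_1$ is large and $\Lambda\ge k$ is a sufficiently large fixed power of $\ell$. We may assume that $R$ is below a small constant, since otherwise $W_0$ meets only $C\Lambda^d$ of the $r$-cubes.

Cover $W_0$ by $O(k^d)$ closed cubes $W$ of side $c_1/k$, and fix one of them. Define
$$A_W(x,\eta;\varphi)=\{y\in W:F_x(y)\le\min_WF_x+\eta\}\supset A(x,\eta)\cap W .$$
At most $R^{-d}\le e^{d\ell}$ of the $R$-cubes meet $W$. Call one *active* if it meets $A_W(x,\eta;\varphi)$ for some $x\in X$.

Let $X^*$ be a $c_2\vartheta$-net of the $Ck\vartheta$-neighborhood of $X$, with $|X^*|\le C\Lambda^d$. Call an $R$-cube $Q$ *marked* if, for some $x\in X^*$, the set $A_W(x,2\eta;\varphi)$ meets $Q$ and meets at most $5^dk$ of the $R$-cubes. For every potential, the number of marked cubes is at most
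$$D=5^dk|X^*|\le\ell^C .$$
We show that a small shift of the potential turns any $k$ active cubes into marked cubes.

**Step 1: the shift.** Fix $R$-cubes $Q_1,\dots,Q_k$ that meet $W$, with centers $z_j$ and with repetitions allowed. Let
$$\Gamma(y)=\vartheta\sum_{j=1}^k\big(dR^2+|y-z_j|^2\big)^{1/2}.$$
Take a smooth partition of unity $\chi((\cdot-z_Q)/R)$, indexed by the $R$-cubes $Q$ with centers $z_Q$, where $\chi\ge0$ is supported in $(-1,1)^d$. Let $\Pi$ be the sum of the terms whose cube touches some $Q_j$. Then $0\le\Pi\le1$, $\Pi=1$ on each $Q_j$, and $\{\Pi>0\}$ meets at most $5^dk$ cubes.

Let $\zeta$ be a translate of a fixed cutoff, equal to $1$ on $W$ and supported in a cube of side $1/2$. Define
$$g=\zeta\Gamma-5\eta\Pi .$$
The derivatives of order $i$ of the $j$th square root are $O((R+|y-z_j|)^{1-i})$. Its part on a dyadic annulus of radius $\rho\ge R$ around $z_j$ thus has $\mathcal H$-norm $O(\rho^{-H})$, and its part on the ball of radius $R$ has norm $O(R^{-H})$. Summing these bounds and using (G4), we obtain
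$$\|g\|_{\mathcal H}\le Ck\vartheta\ell R^{-H_+}+C\sqrt k\,\eta R^{-\alpha}\le C\big(k\ell/\Lambda+\sqrt k\,\Lambda^{-\alpha}\big)\le1 .$$

**Step 2: if all $Q_i$ are active for $\varphi$, then all are marked for $\varphi+g$.** Choose $x_i\in X$ and $y_i\in Q_i\cap A_W(x_i,\eta;\varphi)$. Put $\xi=\nabla\Gamma(y_i)$, so that $|\xi|\le k\vartheta$.

The solution $\tilde x$ of $\nabla L(\tilde x-y_i)=\nabla L(x_i-y_i)+\xi$ lies within $Ck\vartheta$ of $x_i$. Choose $x\in X^*$ within $c_2\vartheta$ of $\tilde x$, and let
$$J(y)=L(x-y)-L(x_i-y).$$
Then $|\nabla J(y_i)+\xi|\le Cc_2\vartheta$, and $|D^2J|\le Ck\vartheta$ on $W$. For small $c_1$ and $c_2$, it follows that
$$J(y)-J(y_i)\ge-\xi\cdot(y-y_i)-\tfrac\vartheta2|y-y_i|\qquad(y\in W).$$

All summands of $\Gamma$ are convex. At $y_i$, the $i$th square root has value at most $\frac32\sqrt dR$ and gradient of length at most $\frac12$. At $y$, it is at least $|y-y_i|-\frac12\sqrt dR$. Hence
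$$\Gamma(y)-\Gamma(y_i)\ge\xi\cdot(y-y_i)+\tfrac\vartheta2|y-y_i|-2\sqrt d\,\vartheta R .$$
Since $2\sqrt d\,\vartheta R=r^{1+H_+}\le\eta$, adding these two inequalities to $F_{x_i}(y)-F_{x_i}(y_i)\ge-\eta$ gives
$$(F_x+g)(y)-(F_x+g)(y_i)\ge-2\eta+5\eta\big(1-\Pi(y)\big)\qquad(y\in W).$$
Therefore $y_i\in A_W(x,2\eta;\varphi+g)\subset\{\Pi>0\}$, and $Q_i$ is marked.

**Step 3: moments.** Let $\mathsf N$ be the number of active cubes. The shift $g$ depends only on the tuple $(Q_1,\dots,Q_k)$. Apply (G1) with $t=\sqrt{2dk\ell}\le Ck$ and sum over all tuples:
$$\mathbb E\,\mathsf N^k\le e^{t+1/2}D^k+e^{dk\ell-t^2/2}\le(CD)^k .$$
Thus $\mathbb P(\mathsf N>eCD)\le e^{-k}$. Take a union bound over $W$, and note that each $R$-cube meets at most $C\Lambda^d$ of the $r$-cubes. ∎

### B.2 Proof of Theorem 3.2

Write $\epsilon=\mathscr E(\mathcal N)$. Choose $1/r\in3\mathbb N$ with $r^{-d}\asymp C_1m$, where $C_1$ is large, and put $\ell=\log(1/r)$. Take $h$ from Lemma A.2, and let $p_0>0$ be a constant lower bound for the probability there.

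**Step 1: most bumps can be hidden.** Let $\psi_Q$ be the bump at the center of an $r$-cube $Q$ of the torus. Divide the cubes into $3^d$ classes, so that the bumps in each class have disjoint supports.

Within one class, let $P$ be the orthogonal projection onto the orthogonal complement of $\{t:\mathcal S\sum t_Q\psi_Q=0\}$. Then $\sum_Q|Pe_Q|^2=\operatorname{rank}P\le m$. Call $Q$ *good* if $|Pe_Q|\le1/4$. In total, at most $16\cdot3^dm$ cubes are not good.

For good $Q$, the function $g_Q=\psi_Q-\sum_{Q'}(Pe_Q)_{Q'}\psi_{Q'}$ satisfies
$$\mathcal Sg_Q=0,\qquad\|g_Q\|_{\mathcal H}\le C,\qquad\|g_Q-\psi_Q\|_\infty\le r^\alpha/4 .$$

**Step 2: an accurate model predicts increments of $V$.** Let $x$ be uniform in $[0,1]^d$ and independent of $\varphi$. Put $x'=x+he_1$ and
$$\Delta=V(x')-V(x)-\int_0^h\mathcal N(\varphi)_1(x+se_1)\,ds .$$
Then $\mathbb E|\Delta|\le h\epsilon$, so $|\Delta|\le\delta:=4h\epsilon/p_0$ outside an event of probability $p_0/4$. By stationarity, $Y(x)$ is uniform on the torus. For large $C_1$, it lies in a good cube outside an event of probability $p_0/4$.

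Let $E_Q$ be the event that $F_x$ has a minimizer in $Q$, that $F_{x'}$ has a minimizer outside $\operatorname{supp}\psi_Q$, and that $|\Delta|\le\delta$. By Lemma A.2 and Fubini's theorem, we can fix $x$ so that
$$\sum_{Q\text{ good}}\mathbb P(E_Q)\ge p_0/2 .$$

**Step 3: each $E_Q$ is unlikely.** Write $\varphi=\varphi^\perp+\tau g_Q$ as in (G2), and fix $\varphi^\perp$. The variance of $\tau$ is at least $c$, and $\mathcal N(\varphi)$ does not depend on $\tau$.

Let $S$ be the set of $\tau$ for which $E_Q$ holds, and take $\tau<\tau'$ in $S$. Use as competitors the minimizer in $Q$ for $(x,\tau')$ and the minimizer outside $\operatorname{supp}\psi_Q$ for $(x',\tau)$. This gives
$$V^{\tau'}(x)-V^\tau(x)\ge\tfrac34(\tau'-\tau)r^\alpha,\qquad V^{\tau'}(x')-V^\tau(x')\le\tfrac14(\tau'-\tau)r^\alpha .$$
Hence $\operatorname{diam}S\le4\delta r^{-\alpha}$.

If $S$ is nonempty, let $\tau_0$ be a point of $\bar S$ nearest to $0$. On the unit interval that starts at $\tau_0$ and points towards $0$, the density of $\tau$ is at least $c$ times its value at $\tau_0$. Thus
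$$\mathbb P(\tau\in S)\le C\delta r^{-\alpha}\,\mathbb P\big(\operatorname{dist}(\tau,S)<1\big).$$
If $\operatorname{dist}(\tau,S)<1$, then $Q$ meets $A(x,3r^\alpha)$ modulo $\mathbb Z^d$, because $\|g_Q\|_\infty\le\frac54r^\alpha$. Integrate over $\varphi^\perp$, sum over $Q$, and apply Lemma B.1:
$$p_0/2\le C\delta r^{-\alpha}\big(\ell^C+r^{-d}e^{-\ell^2}\big).$$
Therefore $\epsilon\ge c\,r^{\alpha-\theta}\ell^{-C}$, which is the claim. ∎

### B.3 Proof of Theorem 3.3

**Step 1: reduction to Fourier series.** By [2], restated as [1, Prop. 2.1], the mean squared $L^2$ error of approximating a random function from a $p$-dimensional space is at least the sum of all but the $p$ largest eigenvalues of its uncentered covariance. For the stationary field $u_d$, these eigenvalues are $\mathbb E|\hat u_d(k)|^2$.

Let $e_p(v)$ be the $L^2$ error of the best $p$-term Fourier approximation of $v$. Since outputs are bounded,
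$$C\mathscr E(\mathcal N)\ge\mathbb E\,e_p(u_d)^2 .$$
The right side is nonincreasing in $p$. By Fatou's lemma, it suffices to prove that $\liminf_p p^{1/d}e_p(u_d)^2>0$ with positive probability.

**Step 2: a curved shock.** Let $x_*$ minimize $L$, and normalize $L(x_*)=0$. For small $a>0$, define $y_1,y_2$ near $0$ by $\nabla L(x_*-y_{1,2})=\pm ae_d$.

Modify $L(x_*-\cdot)$ inside a small ball around $0$ to obtain a smooth $G\ge0$ that vanishes only at $y_1,y_2$, with Hessians $G_1=I$ and $G_2=\mu I$ there. Let $\varphi_0$ be the periodization of $G-L(x_*-\cdot)$. Its negative part is small, so the other periodic copies of the ball contain no minimizer. Thus $y_1,y_2$ are the only minimizers of $\varphi_0+L(x_*-\cdot)$.

For $\varphi$ in a $C^2$-neighborhood of $\varphi_0$ and $x$ near $x_*$, the implicit function theorem gives $V=\min(V_1,V_2)$ with $V_i\in C^2$. At $(\varphi_0,x_*)$,
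$$\nabla(V_1-V_2)=2ae_d,\qquad D^2V_i=L_i-L_iG_i^{-1}L_i,\qquad L_i=D^2L(x_*-y_i).$$
For small $\mu>0$, the Hessian of $V_1-V_2$ is positive definite.

By (G3), the following therefore holds with positive probability. Near some point, $v=u_d$ has a nonzero jump across a $C^2$ graph $x_d=\sigma(x')$ with definite Hessian, and $v$ is Lipschitz on both sides. Fix such a $v$. Constants may now depend on it.

**Step 3: a test function with a flat spectrum.** Choose $\Psi\in C_c^\infty(\mathbb R)$ with $\int_0^\infty\Psi\ne0$ and $|\hat\Psi(t)|\le C\min(1,|t|^d)$. The $d$th derivative of a suitable test function will do. Choose a nonnegative bump $\chi$ on $\mathbb R^{d-1}$.

For large $K$, let $x_\nu$ range over a grid of spacing $K^{-1/2}$ in a small ball of $\mathbb R^{d-1}$, and let $\sigma_\nu$ be the tangent plane of $\sigma$ at $x_\nu$. With $\rho=\kappa K^{-1/2}$, put
$$w=\sum_\nu w_\nu,\qquad w_\nu(x)=\chi\Big(\frac{x'-x_\nu}\rho\Big)\Psi\big(K(x_d-\sigma_\nu(x'))\big).$$
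For $d=1$ there is one term and no factor $\chi$.

On the support of $w_\nu$ we have $|\sigma-\sigma_\nu|\le C\kappa^2/K$. If $j_\nu$ is the jump of $v$ above $x_\nu$, then $\int\Psi=0$ gives
$$\langle v,w_\nu\rangle=K^{-1}\rho^{d-1}\Big(j_\nu\int\chi\int_0^\infty\Psi+O(\kappa^2+K^{-1/2})\Big).$$
The jumps have the same sign. For a fixed small $\kappa$, we obtain $|\langle v,w\rangle|\ge c/K$ and $\|w\|_2\le CK^{-1/2}$. Moreover,
$$|\hat w_\nu(k)|=K^{-1}\rho^{d-1}|\hat\Psi(k_d/K)|\,\big|\hat\chi\big(\rho(k'+k_d\nabla\sigma(x_\nu))\big)\big| .$$
The arguments of $\hat\chi$ are $c|k_d|/K$-separated, because $D^2\sigma$ is definite. For $k_d\neq0$, the last factors thus sum to at most $C(1+K/|k_d|)^{d-1}$, and hence
$$|\hat w(k)|\le CK^{-(d+1)/2}\min(1,|k_d|/K).$$

By (A.1), $\|v(\cdot+se_d)-v\|_2^2\le Cs$. Averaging over $s\in[0,1/K]$ gives $\sum_k|\hat v(k)|^2\min(1,|k_d|/K)^2\le C/K$. Split Parseval's sum for $\langle v,w\rangle$ into the $p$ retained modes and the rest:
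$$c/K\le Cp^{1/2}K^{-(d+2)/2}+CK^{-1/2}e_p(v).$$
Taking $K$ to be a large multiple of $p^{1/d}$ yields $e_p(v)^2\ge cp^{-1/d}$. ∎

### B.4 An adaptive solver

Let $r$ be small and dyadic, and put $\ell=\log(1/r)$. Let $N=r^{-C_2}$, where $C_2$ is a fixed integer with $N\ge\max(q/r,r^{-2\alpha})$. An *oracle* is a periodic table of $O(\ell)$-bit numbers that gives $\varphi(z)-\varphi(0)$ to within $r^\alpha$ at each node $z\in(r/q)\mathbb Z^d$.

**Proposition B.2.** *There is an algorithm with $\ell^C$ steps and $\ell^C$ stored bits that takes $x_N=\lfloor Nx\rfloor/N$, queries an oracle adaptively, and returns a vector $\tilde u(x)$. With probability at least $1-e^{-\ell^2/2}$, the following hold for every oracle.*

1. *$\|\tilde u-u\|_{L^1}\le\ell^Cr^\beta$.*
2. *The runs for all $x\in[0,1)^d$ together query at most $\ell^Cr^{-d\theta}$ distinct nodes.*

*Proof.* Work on the event of Lemma A.1. Subtracting a constant changes neither $u$ nor the sets $A(x,\eta)$, so assume $\varphi(0)=0$. For dyadic $\rho\in[r,1]$, let $\varphi_\rho$ be the result of applying $I_\rho$ to the oracle values. Then
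$$\|\varphi_\rho-\varphi\|_\infty\le C\ell\rho^\alpha,\qquad\text{and, if }H>0,\quad\|\nabla(\varphi_r-\varphi)\|_\infty\le C\ell r^H .$$
Put $\eta_\rho=\ell^2\rho^\alpha$.

**Step 1: the search.** Suppose first that $x=x_N$. Start with the list of unit cubes in $W_0$, and proceed through the levels $\rho=1,\frac12,\dots,r$.

For each listed $\rho$-cube $Q$, compute the minimum $m_Q$ of $\varphi_\rho+L(x-\cdot)$ on $Q$ and a point $y_Q\in Q$ attaining it, both up to an error $C\rho^{2\alpha}$ in value. Discard $Q$ if $m_Q>\min_{Q'}m_{Q'}+4\eta_\rho$, and pass the children of the surviving cubes to the next level. At the last level, let $\tilde y$ be the point $y_Q$ with the least $m_Q$. Return $\nabla L(x-\tilde y)$ to accuracy $r^\alpha$.

Each cube costs $O(1)$ queries and $\ell^C$ steps. To see this, replace $L(x-\cdot)$ by its Taylor polynomial of degree $q$ on $Q$. By analyticity, its coefficients can be computed to $O(\ell)$ bits from finitely many stored power series truncated at degree $O(\ell)$. It remains to minimize a polynomial of fixed degree in $d$ variables on a cube. This is done by bisection, first on the value and then on the coordinates, since first-order statements over the reals in a fixed number of variables are decidable in polynomial time [21].

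**Step 2: the lists are short.** We have $|m_Q-\min_QF_x|\le\eta_\rho$. By induction on the level, every $\rho$-cube in $W_0$ that meets $A(x,2\eta_\rho)$ is listed and survives. Every survivor meets $A(x,6\eta_\rho)$.

At each level, partition $[0,1)^d$ into $O(\rho^{-dH_+})$ equal cubes, each contained in a ball of radius $\rho^{H_+}$. Apply Lemma B.1 to all these balls, with $\lambda=6\ell^2$. The total failure probability is at most $e^{C\ell-\ell^2}$.

Outside this event every list has length at most $\ell^C$; the algorithm aborts if this bound is exceeded. The number of distinct cubes listed at level $\rho$, over all $x$, is at most
$$\ell^C\min(\rho^{-dH_+},\rho^{-d})=\ell^C\rho^{-d\theta}.$$
This proves (2).

The global minimizers of $\varphi_r+L(x-\cdot)$ lie in $A(x,2\eta_r)$, so $\tilde y$ minimizes this function up to $Cr^{2\alpha}$. Since $N\ge r^{-2\alpha}$, this remains true for every $x$ with the same $x_N$. Thus, for all $x\in[0,1)^d$ and $y\in\mathbb R^d$,
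$$F_x(\tilde y)\le F_x(y)+(\varphi_r-\varphi)(y)-(\varphi_r-\varphi)(\tilde y)+Cr^{2\alpha}. \tag{B.1}$$

**Step 3: the error for $H\le1$.** By (B.1), $\tilde y\in A(x,3\eta_r)$. Let $X$ be a cube of the finest partition in Step 2, with side $h\asymp r^\theta$. For $x\in X$, both $Y(x)$ and $\tilde y$ lie in a fixed family of $K\le\ell^C$ cubes $Q_i$ of side $r$, with centers $z_i$.

Put $V_i(x)=\min_{Q_i}F_x$. If $Y(x)\in Q_i$ and $\tilde y\in Q_j$, then $|V_i(x)-V_j(x)|\le3\eta_r$.

The function $V_i-L(\cdot-z_i)$ is $Cr$-Lipschitz. If $|z_i-z_j|$ exceeds a large multiple of $r$, uniform convexity of $L$ shows that $V_i-V_j$ increases at rate at least $c|z_i-z_j|$ in the direction $z_j-z_i$. The set of $x\in X$ at which this pair occurs then has measure at most $Ch^{d-1}\eta_r/|z_i-z_j|$. Summing over pairs,
$$\int_X|\tilde y-Y|\,dx\le Ch^d\big(r+K^2\eta_r/h\big)\le h^d\ell^Cr^\beta ,$$
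where we used $\beta\le1$. Sum over $X$ and apply (A.2).

**Step 4: the error for $H>1$.** With $\kappa=C\ell r^H$, (B.1) gives
$$F_x(\tilde y)\le F_x(y)+\kappa|y-\tilde y|+\kappa^2 .$$
Put $\tilde p=\nabla L(x-\tilde y)$ and $\delta=|\tilde p-u(x)|$. Choose $e\in\{\pm e_1,\dots,\pm e_d\}$ with $e\cdot(u(x)-\tilde p)\ge\delta/\sqrt d$. Let
$$s=C_3\kappa,\qquad x'=x+se,\qquad y'=Y(x'),\qquad\omega=|u(x')-u(x)| .$$
Add the inequality above, with $y=y'$, to $F_{x'}(y')\le F_{x'}(\tilde y)$. Expanding $L$ gives
$$s\,e\cdot(u(x')-\tilde p)\le Cs^2+\kappa|y'-\tilde y|+\kappa^2 .$$
The left side is at least $s(\delta/\sqrt d-\omega)$. By (A.2), $|y'-\tilde y|\le s+C(\delta+\omega)$. For large $C_3$, we conclude that $\delta\le C(\omega+\kappa)$. Integrating and applying (A.1) in each of the $2d$ directions gives $\|\tilde u-u\|_{L^1}\le C\ell r^H$. ∎

### B.5 Proof of Theorem 3.4

Choose a dyadic $r\approx\epsilon^{1/\beta}$ so that the error in Proposition B.2 is at most $\epsilon/4$. With $k_{\max}=0$, an FNO applies the same network at every point and can also use averages over the grid. We regard each grid point as a processor that runs the solver for its own position.

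**Step 1: the oracle.** Each processor extracts the digits of its position and $O(\ell)$ digits of its input $a$, after a fixed affine rescaling to $[0,1)$.

Join $0$ to a node $z\in[0,1)^d$ by the lattice path that follows the coordinate directions in order. The sum of $a_i(x)/N$ over its edges $[x,x+e_i/N]$ equals $\varphi(z)-\varphi(0)$ if $H\le0$. If $H>0$, it does so up to $C\ell^2N^{-\theta}$, by Lemma A.1. For large $C_2$, the sums of the rounded inputs therefore form an oracle.

Each path is a union of $O(\ell)$ *segments*, that is, axis-parallel lattice segments whose varying coordinate ranges over a dyadic interval. Each edge lies in $O(\ell)$ segments, and segments have names of $O(\ell)$ bits. The solver can thus be run in $\ell^C$ rounds, in each of which a processor asks for the sum over at most one segment. By Proposition B.2, at most $M'=\ell^Cr^{-d\theta}\approx M_\epsilon$ distinct segments are ever requested.

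**Step 2: shared counters.** Let $S$ be a power of two with $2M'\le S<4M'$. In a *memory step*, every processor adds a bit to one of $S$ counters, initially zero, and then reads a counter of its choice. We claim that for each integer $w\ge1$, a memory step can be implemented with
$$\text{width }\ell^C,\qquad\text{depth }\ell^C(S/w+w),\qquad\text{precision }(w+1)s_0,$$
where $s_0=d\log_2N+1$.

Write addresses as $(i,j)$ with $1\le i\le\lceil S/w\rceil$ and $1\le j\le w$. A processor that writes the bit $v$ to $(i,j)$ first forms $t=v2^{-js_0}$, by running through the $w$ possible values of $j$. For each $i'$ in turn, the FNO averages $\mathrm{ReLU}(t-\mathbf 1_{i\ne i'})$ over the grid. This average is a multiple of $2^{-(w+1)s_0}$, so rounding leaves it unchanged. Multiplied by $N^d$, it equals
$$\sum_{j=1}^w2^{-js_0}\,\mathrm{counter}(i',j)\in[0,1).$$
Using the same ReLU gate, a reader keeps this number only when $i'$ is the first index of its read address. Every counter is less than $2^{s_0}$, so the blocks of digits do not overlap. Finally, the reader extracts the $ws_0$ digits successively and retains the block it needs. This proves the claim.

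**Step 3: answering the requests.** We assign counters to names by hashing [22]. A random $\mathbb F_2$-linear map $\pi$ from names to $\mathbb F_2^{\log_2S}$ identifies two distinct names with probability $1/S$. A given requested name therefore has a counter to itself with probability at least $1/2$.

Take $\lceil\ell^2\rceil$ independent maps. Outside an event of probability $M'2^{-\ell^2}$, every requested name has a counter to itself under at least one of them. The names requested in a correct run depend only on $\varphi$. By Fubini's theorem, we can fix the maps and keep this bound on the failure probability over $\varphi$.

In each round, do the following for each map $\pi$.

- For each bit position and each value in $\{0,1\}$, perform a memory step. Every requester whose name has this value in this position adds $1$ at $\pi(\text{name})$. By reading at $\pi(\nu)$, a processor can test whether $\nu$ is the one and only name requested at that counter. Repeat this $O(\ell)$ times, so that each processor tests its own request and all segments containing its $d$ forward edges.
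- For each direction, dyadic length and digit position, perform another memory step. A processor whose corresponding segment $\nu$ passed the test adds this digit of its input at $\pi(\nu)$. A requester whose name passed the test reads these counters and computes its segment sum.

This answers all requests with $\ell^C$ memory steps in total.

**Step 4: conclusion.** A point $x$ off the grid, outside the exceptional set of **SM** A.3, extracts the same position digits as $x_N$ and reads the same counters. Its input value affects only what it writes, and this does not enter the grid averages. It therefore returns $\tilde u(x)$.

All exceptional events and sets contribute $O(\epsilon^2)$, so the error is at most $\epsilon$. For $b\ge2s_0$, take $w=\min(\lfloor b/s_0\rfloor-1,\lceil\sqrt S\rceil)$. The width is $\ell^C$, and the depth is $\lessapprox M_\epsilon/b+\sqrt{M_\epsilon}$. ∎

### B.6 Proof of Theorem 3.5

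Put $\ell=\log(1/\epsilon)$, define $r$ by $r^\beta=\ell^4\epsilon$, and let $h=\ell^3r^\theta$. Since $H>0$, we have $\beta\ge1$, and hence $r\ge\ell^4\epsilon$.

Let $\Omega=[0,1/4]^d$. Consider a potential that is very large within distance $1/4$ of $\Omega$ and vanishes somewhere else. For all potentials uniformly within $1$ of it, every minimizer stays at distance at least $1/4$ from $\Omega$ on the torus. This event $E_0$ has probability $p_1>0$, by (G3).

**Step 1: finitely many outputs.** Choose $K\asymp h^{-d}$ points $x_i$ of the lattice $2h\mathbb Z^d$ in $[0,1/8)^d$. With $J=\lceil1/\epsilon\rceil$, put
$$x_{ij}=\omega+x_i+(jh/J)e_1\in\Omega,\qquad 0\le j\le J .$$
Write $e_{ij}=|\mathcal N(\varphi)(x_{ij})-u(x_{ij})|$. By averaging, we can fix $\omega\in[0,1/16]^d$ so that
$$\mathbb E\sum_i\Big(e_{i0}+\frac1J\sum_{j<J}e_{ij}\Big)\le CK\epsilon. \tag{B.2}$$

Let $Z=(Z_{ij})$ be the outputs at these points, clipped to $[-C_0,C_0]^d$ and rounded to $\epsilon\mathbb Z^d$. We claim that $Z$ belongs to a set $\mathcal Z$ that depends only on $\bar u|_\Omega$ and has at most $2^{B'}$ elements, where
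$$B'=B\ \text{ in case (1)},\qquad B'=Cn\min(b,n\ell)\ \text{ in case (2)}.$$

Case (1) is immediate. In case (2), collect the real and imaginary parts of those Fourier coefficients that are multiplied by a nonzero parameter into a vector $\mathsf c\in\mathbb R^{2n}$. The output at $x$ is determined by $(x,\bar u(x),\mathsf c)$. Rounding leaves at most $2^{Cnb}$ values of $\mathsf c$.

For the other bound, fix $\bar u$ at the $P\le\epsilon^{-C}$ sample points and let $\mathsf c$ vary freely. There are at most $n$ nontrivial ReLU units; order them by layer. Once the activation patterns of the earlier units at all sample points are fixed, the next unit has $P$ preactivations that are affine in $\mathsf c$. These have at most $(P+1)^{2n}$ activation patterns. Rounding the outputs contributes a last factor $(CP/\epsilon)^{2n}$. Thus $|\mathcal Z|\le2^{Cn^2\ell}$, which proves the claim.

**Step 2: what the outputs predict.** For a possible value $z$ of $Z$, define
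$$\hat y_i=x_{i0}-T\,Df(z_{i0}),\qquad\hat\Delta_i=\frac hJ\sum_{j<J}(z_{ij})_1,\qquad\psi_i=\psi_{\hat y_i}.$$
Let $I$ be a set of $\lceil K/2\rceil$ indices. Call $(z,I)$ *admissible* if the supports of the $\psi_i$, $i\in I$, are disjoint from each other and from $\Omega$. Let $E_{z,I}$ be the event that, for every $i\in I$:

- $F_{x_{i0}}$ has a minimizer at which $\psi_i=r^\alpha$;
- $F_{x_{iJ}}$ has a minimizer outside all these supports;
- $|V(x_{iJ})-V(x_{i0})-\hat\Delta_i|\le C_4h\epsilon$.

By semiconcavity, $u_1$ has variation at most $C$ along each sampled segment. Its Riemann sum therefore approximates $V(x_{iJ})-V(x_{i0})$ to within $Ch/J\le Ch\epsilon$.

Now use (B.2), (A.2) and Markov's inequality. Outside an event of probability $p_1/4$, at least half of the indices satisfy both $|Y(x_{i0})-\hat y_i|\le C\epsilon\le r/2$ and the third condition, with $z=Z$.

The $2K$ endpoints are $h$-separated. On the event of Lemma A.2, their minimizers are $10r$-separated. Intersecting with $E_0$, we find that with probability at least $p_1/2$ there is an $I$ for which $(Z,I)$ is admissible and $E_{Z,I}$ holds.

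**Step 3: each prediction is exponentially unlikely.** Fix an admissible pair $(z,I)$ and write $\varphi=\varphi^\perp+\sum_{i\in I}\tau_i\psi_i$. By (G2) and (G4), the density of $\tau$ is at most $C^{|I|}$. The restriction $\bar u|_\Omega$, and hence $\mathcal Z$, depends only on $\varphi^\perp$.

Fix $\varphi^\perp$, and suppose that $E_{z,I}$ holds for both $\tau$ and $\tau'$. Using the minimizers for each as competitors for the other gives
$$V^{\tau'}(x_{i0})-V^\tau(x_{i0})=(\tau_i'-\tau_i)r^\alpha,\qquad V^{\tau'}(x_{iJ})=V^\tau(x_{iJ}).$$
The third condition then forces $|\tau_i'-\tau_i|\le2C_4h\epsilon r^{-\alpha}=2C_4/\ell$. Therefore
$$\mathbb P\big(E_{z,I}\cap\{z\in\mathcal Z\}\big)\le(C/\ell)^{K/2}\,\mathbb P(z\in\mathcal Z).$$
Summing over admissible pairs gives
$$p_1/2\le2^{B'}\,2^K\,(C/\ell)^{K/2}.$$
For small $\epsilon$ this implies $B'\ge K$. Since $K\asymp h^{-d}\approx M_\epsilon$, both assertions follow. ∎

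### B.7 Proof of Proposition 3.6

Choose $r$ as in **SM** B.5. As sensors, take $\varphi(z)-\varphi(0)$ at the $m=O(r^{-d})\approx\epsilon^{-d/\beta}$ nonzero nodes. Extracting $O(\ell)$ digits from each sensor in parallel gives an oracle table, with size $m\ell^C$.

**Shift-DeepONet.** Take $p=1$, $\mathrm{br}_1=1$ and $\mathsf A_1=I$. The shift net outputs $\mathsf ge_1$, where $\mathsf g$ is the integer whose binary digits are the oracle table.

The trunk net receives $x+\mathsf ge_1$, extracts $x_N$, and runs the solver of Proposition B.2. To answer a query, it scans the digits of a copy of its input and retains the required entry. Each scan has width $\ell^C$ and depth $m\ell^C$, and there are $\ell^C$ scans. The size is thus $\lessapprox\epsilon^{-d/\beta}$, and the error is at most $\epsilon$. This construction uses a very large shift; its purpose is to show that the lower bound cannot be improved.

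**DeepONet.** Partition the torus into cubes of dyadic side $s\asymp c\epsilon$, and enlarge $C_2$ so that $N\ge1/s$. Evaluate $\tilde u$ at one point of each cube, with a common offset. By averaging over the offset and using (A.1), we can fix it so that the resulting piecewise constant function has expected error at most $\epsilon/2$.

The trunk functions are coordinate vectors times ReLU approximations of the cube indicators. Each has constant size, takes values between $0$ and $1$, and is supported in its cube. We choose them to add at most $\epsilon/4$ to the error.

The branch net runs the $s^{-d}$ copies of the solver in parallel. In each round, it sorts the requests together with the table entries by address, using a sorting network [23]. It then copies each entry to the requests that follow it by repeated doubling, and sorts back. A round has size $(s^{-d}+m)\ell^C$ and depth $\ell^C$, and there are $\ell^C$ rounds. The total size is $\lessapprox\epsilon^{-d}+\epsilon^{-d/\beta}$. Clipping the branch outputs keeps the values of the model in $[-C_0,C_0]^d$. ∎
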